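\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\defeq}{\stackrel{\text{def}}{=}}
\newcommand{\TFIDF}{\textit{TF-IDF}}
\newcommand{\TFICF}{\textit{TF-ICF}}

\title{\bf A short proof of the Fisher's exact test justification of TF--IDF}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The TF--IDF term-weighting scheme and its variant TF--ICF are standard tools of text analysis. Sheridan, Ahmed, and Farooque gave them a statistical rationale by showing that TF--ICF is the leading component in the negative logarithm of a one-tailed Fisher's exact test $p$-value. Their proof uses Chv\'atal's tail inequality, a cited binomial approximation theorem, and two applications of Stirling's formula. We give a short, self-contained proof that needs none of these. The idea is to compute one urn probability in two ways, drawing the occurrences of the term either first or last. Every remainder in the original theorem is replaced by an explicit bound, valid for collections of any size, and both corollaries on TF--IDF follow. Two examples show that the constants in the original remainders must depend on the parameters.
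\end{abstract}

\section{Introduction}\label{sec:intro}
\emph{Term frequency--inverse document frequency} (TF--IDF) gives a high score to a term that is common in one document and rare in the others. It goes back to \citet{Salton1973}, and its practical success has prompted many attempts to derive it from a probability model.

\citet{Sheridan2025} derive it from a significance test. Their main theorem expands the negative log $p$-value of Fisher's exact test as the variant TF--ICF, plus an explicit correction, plus remainders. Two corollaries pass from TF--ICF to TF--IDF in idealized collections.

The contribution of this paper is a simpler proof of that theorem. Far enough into the upper tail, each hypergeometric probability is at most its binomial counterpart. This follows from the inequality of arithmetic and geometric means (AM--GM) once the draws are suitably ordered, and the opposite order gives a lower bound. The rest of the proof needs only the ratio of consecutive binomial probabilities and elementary bounds on the logarithm. No factorial is approximated and no limit is taken, so the result comes with explicit constants.

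Section~\ref{sec:background} fixes notation and states the theorem to be proved. Section~\ref{sec:related} reviews the earlier proof and the sources of our tools. Section~\ref{sec:main} proves a lemma, the theorem, and its two corollaries. Section~\ref{sec:examples} gives examples, and Section~\ref{sec:conclusion} concludes.

\section{Background}\label{sec:background}
This section collects the definitions we need, in the notation of \citet{Sheridan2025}.

\subsection{Modeling framework}
A collection consists of $d$ documents, each a multiset of terms. We fix the $i$'th term and the $j$'th document, and assume that the former occurs in the latter. Table~\ref{tab:notation} lists the relevant quantities and the abbreviations used in proofs.

\begin{table}[ht]
\centering
\begin{tabular}{lcl}
Symbol & Abbreviation & Description\\
\midrule
$n$ & & Total length of the collection\\
$n_j$ & $s$ & Length of the document\\
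$n_i$ & $K$ & Count of the term in the collection\\
$n_{ij}$ & $k$ & Count of the term in the document\\
$p_i=n_i/n$ & $p$ & Rate of the term in the collection\\
$p_{ij}=n_{ij}/n_j$ & $q$ & Rate of the term in the document\\
$b_i$ & & Count of documents in which the term occurs\\
\midrule
\end{tabular}
\caption{Bag-of-words notation.}\label{tab:notation}
\end{table}

\subsection{TF--IDF family term-weighting schemes}
With natural logarithms, the two weights of interest are
\[
\TFIDF(i,j)\defeq n_{ij}\log(d/b_i),\qquad \TFICF(i,j)\defeq n_{ij}\log(n/n_i).
\]
The second, in which ICF stands for \emph{inverse collection frequency}, is due to \citet{Kwok1990}.

\subsection{Fisher's exact test}\label{subsec:fisher}
Draw $s$ of the $n$ term occurrences in the collection at random, and call a draw a \emph{hit} if it yields the $i$'th term and a \emph{miss} otherwise. For $0\le x\le s$ and $0<u<1$, put
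\[
h(x)\defeq\binom Kx\binom{n-K}{s-x}\Big/\binom ns,\qquad
b(x;u)\defeq\binom sx u^x(1-u)^{s-x}.
\]
The probability of $x$ hits is $h(x)$ without replacement and $b(x;p)$ with replacement. The one-tailed Fisher $p$-value is $H_{ij}\defeq\sum_{x\ge k}h(x)$. Define also
\[
Q_{ij}\defeq\frac{\sum_{x>k}h(x)}{b(k;p)},\qquad
\Phi_{ij}\defeq n_{ij}\log p_{ij}+(n_j-n_{ij})(p_i-p_{ij})-Q_{ij}.
\]
Theorem~1 of \citet{Sheridan2025} states that if $p_{ij}$ is sufficiently small, $p_i\ll p_{ij}$, and $n_j$ and $n_{ij}$ are sufficiently large, then
\begin{equation}\label{eq:original}
\begin{split}
-\log H_{ij}&=\TFICF(i,j)+\Phi_{ij}+O(1/n)+O(\log n_j)+O(\log n_{ij})\\
&\quad+o(p_{ij})+o(p_i)+o\bigl(Q_{ij}+O(1/n)\bigr),
\end{split}
\end{equation}
and so $-\log H_{ij}\approx\TFICF(i,j)+\Phi_{ij}$.

We read the remainder symbols as the original proof uses them. There, $O(1/n)$ refers to $n\to\infty$ with $p_i$, $n_j$, and $n_{ij}$ treated as constants. The terms $o(p_{ij})$ and $o(p_i)$ are Taylor remainders into which the multiplier $n_j-n_{ij}$ has been absorbed. Some such convention is necessary, since Section~\ref{sec:examples} shows that Eq.~\eqref{eq:original} is false if all of its remainders are required to be uniform in the parameters.

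\section{Related work}\label{sec:related}
This section places our argument among earlier ones. \citet{Amati2002} and \citet{Havrlant2017} observed that weights of TF--IDF type appear in the logarithm of a binomial probability. \citet{Sheridan2024} found empirically that Fisher's exact test and TF--IDF behave alike. More recently, \citet{Ahmed2026} obtained TF--IDF variants from a penalized likelihood-ratio statistic.

The only earlier proof of Eq.~\eqref{eq:original} that we know is that of \citet{Sheridan2025}. It first shows that $Q_{ij}<1$ by comparing the tail bound of \citet{Chvatal1979} with a Stirling expansion, part of the computation being left to a supplement. It then replaces $h(k)$ by $b(k;p)$ using \citet{Jaioun2014}, and applies Stirling's formula again. We keep the plan of separating the first term of the tail and comparing it with $b(k;p)$. The saving is that one direct comparison now controls both that term and $Q_{ij}$.

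Our tools are classical. Comparing hypergeometric and binomial probabilities factor by factor, and bounding a binomial tail by a geometric series, are both in \citet[Chapters II and VI]{Feller1968}. Finer comparisons of the two distributions are given by \citet{Uhlmann1966} for tails and by \citet{Duembgen2021} for the maximal ratio of the mass functions. To avoid Stirling's formula we use the fact that the largest of $s+1$ probabilities summing to one is at least $1/(s+1)$, a standard step in the method of types \citep[Section 11.1]{Cover2006}. None of these works is needed to check the proof below.

\section{From Fisher's exact test to TF--IDF}\label{sec:main}
In this section we prove an explicit form of Eq.~\eqref{eq:original} under the single condition
\begin{equation}\label{eq:condition}
2n_jp_i+1\le n_{ij}<n_j.
\end{equation}
It holds whenever $n_{ij}\ge2$ and $4p_i\le p_{ij}<1$, so it follows from the original hypotheses. It implies $0<2p<q<1$, and also $s<n$ because $sp<k\le K=np$.

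\begin{lemma}\label{lem:compare}
Under condition~\eqref{eq:condition},
\[
e^{-k^2/K}\,b(k;p)\le h(k)\le b(k;p)
\qquad\text{and}\qquad
0\le Q_{ij}\le\frac p{q-p}<1.
\]
\end{lemma}

\begin{proof}
All $\binom sx$ orders of $x$ hits and $s-x$ misses are equally likely, so we may compute $h(x)$ from any one of them. Note that $K-sp=p(n-s)$.

\emph{Hits last.} For $k\le x\le\min(s,K)$,
\begin{equation}\label{eq:last}
h(x)=\binom sx\prod_{a=0}^{s-x-1}\Bigl(1-\frac K{n-a}\Bigr)\prod_{a=0}^{x-1}\frac{K-a}{n-s+x-a}.
\end{equation}
Each factor in the first product is at most $1-p$. In the second, the denominators exceed $n-s$, and the numerators have mean $K-(x-1)/2\le K-sp=p(n-s)$. By AM--GM, the second product is at most $p^x$. Hence $h(x)\le b(x;p)$ for all $x\ge k$, the case $x>K$ being trivial.

\emph{Hits first.} In the opposite order,
\[
h(k)=\binom sk\prod_{a=0}^{k-1}\frac{K-a}{n-a}\prod_{a=0}^{s-k-1}\Bigl(1-\frac{K-k}{n-k-a}\Bigr).
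\]
The factors in the first product are at least $p(1-a/K)$. Those in the second are at least $1-p$, since $K-k\le p(n-s)$ and $n-k-a>n-s$. The lower bound on $h(k)$ now follows from
\begin{equation}\label{eq:product}
\sum_{a=0}^{k-1}\log\Bigl(1-\frac aK\Bigr)\ge\int_0^k\log\Bigl(1-\frac tK\Bigr)dt
=-k-(K-k)\log\Bigl(1-\frac kK\Bigr)\ge-\frac{k^2}K,
\end{equation}
where the last step uses $\log(1-v)\le-v$, and $0\log0=0$.

\emph{The tail.} Consecutive binomial probabilities have ratio
\begin{equation}\label{eq:ratio}
\frac{b(x+1;u)}{b(x;u)}=\frac{(s-x)\,u}{(x+1)(1-u)}.
\end{equation}
For $u=p$ and $x\ge k$ this is at most $p/q$, since $s-x\le s(1-p)$ and $x+1>sq$. As $h(x)\le b(x;p)$ in this range, $Q_{ij}\le\sum_{a\ge1}(p/q)^a=p/(q-p)<1$.
\end{proof}

The main result follows on taking logarithms.

\begin{theorem}\label{thm:main}
Under condition~\eqref{eq:condition},
\begin{equation}\label{eq:main}
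-\log H_{ij}=\TFICF(i,j)+\Phi_{ij}+E_1+E_2+E_3+E_4,
\end{equation}
where
\begin{align*}
0&\le E_1\le\frac{n_{ij}^2}{p_i\,n}, & 0&\le E_2\le\log(n_j+1),\\
-n_j\,p_{ij}^2&\le E_3\le0, & 0&\le E_4\le Q_{ij}^2/2.
\end{align*}
In particular, Eq.~\eqref{eq:original} holds.
\end{theorem}

\begin{proof}
Write $Q=Q_{ij}$ and $y=(1-p)/(1-q)$, and set
\begin{align*}
E_1&=\log\frac{(1+Q)\,b(k;p)}{H_{ij}}, & E_2&=-\log b(k;q),\\
E_3&=(s-k)(q-p-\log y), & E_4&=Q-\log(1+Q).
\end{align*}
Since $b(k;p)=b(k;q)\,(p/q)^k\,y^{s-k}$, these four quantities sum to
\[
-\log H_{ij}-\bigl[k\log(q/p)+(s-k)(p-q)-Q\bigr].
\]
The bracket is $\TFICF(i,j)+\Phi_{ij}$, which proves Eq.~\eqref{eq:main}. We bound the four terms in turn.
\begin{enumerate}
\item We have $H_{ij}=h(k)+Q\,b(k;p)$, so Lemma~\ref{lem:compare} gives $0\le E_1\le k^2/K$.
\item At $u=q$, the ratio~\eqref{eq:ratio} equals $\frac{s-x}{s-k}\cdot\frac k{x+1}$, which exceeds $1$ exactly when $x<k$. Thus $b(k;q)$ is the largest of $s+1$ probabilities summing to one, and $0\le E_2\le\log(s+1)$.
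\item The inequalities $1-1/y\le\log y\le y-1$ give $q-p\le\log y\le(q-p)/(1-q)$. Since $s-k=s(1-q)$, we get $0\ge E_3\ge-k(q-p)\ge-sq^2$.
\item Since $Q\ge0$, we have $Q-Q^2/2\le\log(1+Q)\le Q$.
\end{enumerate}
So $E_1$, $E_2$, $E_3$, and $E_4$ are respectively $O(1/n)$, $O(\log n_j)$, $o(p_{ij})$, and $o(Q_{ij})$ in the sense of Section~\ref{subsec:fisher}, and $Q_{ij}\to0$ as $p_i/p_{ij}\to0$ by Lemma~\ref{lem:compare}. This is Eq.~\eqref{eq:original} with the other remainders equal to zero.
\end{proof}

The two connections with TF--IDF in \citet{Sheridan2025} also acquire explicit bounds.

\begin{corollary}\label{cor:one}
Suppose that every document has length $R$, and that the $i$'th term occurs exactly $r$ times in each document containing it, where $2rb_i/d+1\le r<R$. Put $\Psi_{ij}\defeq-n_{ij}(1-b_i/d)(1-p_{ij})-Q_{ij}$. Then
\[
-\frac{r^2}R\le-\log H_{ij}-\TFIDF(i,j)-\Psi_{ij}\le\frac r{b_i}+\log(R+1)+\frac{Q_{ij}^2}2.
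\]
\end{corollary}

\begin{proof}
Here $k=r$, $s=R$, $K=rb_i$, and $p=qb_i/d$, so condition~\eqref{eq:condition} holds. Also $k\log(q/p)=\TFIDF(i,j)$ and $(s-k)(p-q)=-k(1-q)(1-b_i/d)$. Apply Theorem~\ref{thm:main}.
\end{proof}

\begin{corollary}\label{cor:two}
Suppose that every document has length $R$, and that each document containing the $i$'th term contains no other term. Then
\[
0\le-\log H_{ij}-\TFIDF(i,j)\le R/b_i.
\]
In particular, the difference is $O(1/d)$ when $R$ and $p_i=b_i/d$ are fixed.
\end{corollary}

\begin{proof}
Now $k=s=R$ and $K=Rb_i$, so $H_{ij}=\prod_{a=0}^{k-1}(K-a)/(n-a)$ and $\TFIDF(i,j)=-k\log p$. Each factor lies between $p(1-a/K)$ and $p$. Apply Eq.~\eqref{eq:product}, which requires only $k\le K$.
\end{proof}

We close this section with two remarks on Theorem~\ref{thm:main}. First, the relation $-\log H_{ij}\approx\TFICF(i,j)+\Phi_{ij}$ holds uniformly in the sense of relative error. Let $\Delta_{ij}\defeq E_1+E_2+E_3+E_4$. From $\binom sk\ge q^{-k}$ we get $b(k;q)\ge(1-q)^{s-k}\ge e^{-k}$, so $E_2\le k$. The terms $E_1$, $-E_3$, and $E_4$ also lie in $[0,k]$, whence $|\Delta_{ij}|\le3k$. On the other hand, $\TFICF(i,j)+\Phi_{ij}\ge k(\log(q/p)-2)$. The ratio of the two sides therefore tends to $1$ as $p_i/p_{ij}\to0$, however the other parameters vary.

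Second, the threshold in condition~\eqref{eq:condition} serves only to keep the constants tidy. If merely $p_i<p_{ij}<1$, replace AM--GM by the bound $K-a\le K$ in Eq.~\eqref{eq:last}. This gives $h(x)\le c\,b(x;p)$ with $c=(1-s/n)^{-s}=1+O(1/n)$. The rest of the argument is unchanged, except that now $-\log c\le E_1\le k^2/K$ and $Q_{ij}\le cp/(q-p)$. Thus Eq.~\eqref{eq:original} holds in this wider range too.

\section{Numerical examples}\label{sec:examples}
This section illustrates the bounds and shows that their dependence on the parameters cannot be dropped. Since $Q_{ij}<1$, Theorem~\ref{thm:main} gives
\begin{equation}\label{eq:interval}
-\frac{n_{ij}^2}{n_j}\le\Delta_{ij}\le\frac{n_{ij}^2}{n_i}+\log(n_j+1)+\frac12.
\end{equation}
Tables~3 and~4 of \citet{Sheridan2025} contain eight parameter settings. Five satisfy condition~\eqref{eq:condition} and appear in Table~\ref{tab:examples}. Two fall under Corollary~\ref{cor:two}, with differences $1.05$ and $2.38$ against bounds $2.50$ and $5.33$. The last has $p_i/p_{ij}=0.6$ and is covered by the second remark above.

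\begin{table}[ht]
\centering
\begin{tabular}{rrrrrrr}
$n$ & $n_i$ & $n_j$ & $n_{ij}$ & Lower bound & $\Delta_{ij}$ & Upper bound\\
\midrule
1,000 & 100 & 25 & 10 & $-4.00$ & 0.50 & 4.76\\
10,000 & 200 & 75 & 15 & $-3.00$ & 1.21 & 5.96\\
10,000 & 200 & 100 & 25 & $-6.25$ & 0.89 & 8.24\\
10,000 & 125 & 75 & 7 & $-0.65$ & 1.66 & 5.22\\
12,500 & 6 & 80 & 2 & $-0.05$ & 1.44 & 5.56\\
\midrule
\end{tabular}
\caption{The bounds of Eq.~\eqref{eq:interval}. Each $\Delta_{ij}$ is the difference of two values reported by \citet{Sheridan2025}.}\label{tab:examples}
\end{table}

Now consider two families indexed by an integer $M\ge3$. Both satisfy condition~\eqref{eq:condition}, and as $M\to\infty$ both have $q\to0$, $p/q\to0$, and $k,s\to\infty$. If the remainders in Eq.~\eqref{eq:original} were uniform, each would have $\Delta_{ij}=O(\log M)$.

In the first, $(k,s,K,n)=(M^2,M^3,M^4,M^6)$, so $q=1/M$ and $p=1/M^2$. Then $E_1+E_2+E_4=O(\log M)$, while
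\[
E_3=(M^3-M^2)\Bigl(-\frac1{2M^2}+O(M^{-3})\Bigr)=-\frac M2+O(1).
\]
Thus $\Delta_{ij}\sim-M/2$, and the term $n_{ij}^2/n_j=M$ in Eq.~\eqref{eq:interval} has the right order.

In the second, $(k,s,K,n)=(M,M^2,M,M^4)$. All occurrences of the term lie in one document, so $Q_{ij}=0$ and
\[
H_{ij}=\prod_{a=0}^{k-1}\frac{s-a}{n-a}\le(s/n)^k=(p/q)^k.
\]
Thus $\Delta_{ij}\ge(s-k)(q-p)\ge M-2$, and the term $n_{ij}^2/n_i=M$ in Eq.~\eqref{eq:interval} is asymptotically attained.

\section{Conclusion}\label{sec:conclusion}
We have proved the theorem of \citet{Sheridan2025} and its two corollaries by writing a hypergeometric probability as a product in two different orders. The proof also accounts for the error. Under condition~\eqref{eq:condition}, the difference between $-\log H_{ij}$ and $\TFICF(i,j)+\Phi_{ij}$ is at most logarithmic in the document length, apart from two terms. The term $n_{ij}^2/n_i$ reflects the depletion of the term's occurrences under sampling without replacement. The term $n_{ij}^2/n_j$ comes from linearizing a logarithm in the definition of $\Phi_{ij}$, and it disappears if that logarithm is kept.

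It would be interesting to know whether a similar comparison applies to the weighted and bursty sampling models that \citet{Sheridan2025} propose for future study.

\begin{thebibliography}{99}
\bibitem[Ahmed et al.(2026)]{Ahmed2026}
Ahmed, Z., P. Sheridan, M. McIsaac, and A. A. Farooque (2026). Common TF--IDF variants arise as key components in the test statistic of a penalized likelihood-ratio test for word burstiness. arXiv:2604.00672.

\bibitem[Amati and van Rijsbergen(2002)]{Amati2002}
Amati, G. and C. J. van Rijsbergen (2002). Probabilistic models of information retrieval based on measuring the divergence from randomness. \emph{ACM Transactions on Information Systems} 20, 357--389.

\bibitem[Chv\'atal(1979)]{Chvatal1979}
Chv\'atal, V. (1979). The tail of the hypergeometric distribution. \emph{Discrete Mathematics} 25, 285--287.

\bibitem[Cover and Thomas(2006)]{Cover2006}
Cover, T. M. and J. A. Thomas (2006). \emph{Elements of Information Theory} (2nd ed.). Wiley.

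\bibitem[D\"umbgen et al.(2021)]{Duembgen2021}
D\"umbgen, L., R. J. Samworth, and J. A. Wellner (2021). Bounding distributional errors via density ratios. \emph{Bernoulli} 27. arXiv:1905.03009.

\bibitem[Feller(1968)]{Feller1968}
Feller, W. (1968). \emph{An Introduction to Probability Theory and Its Applications}, Volume I (3rd ed.). Wiley.

\bibitem[Havrlant and Kreinovich(2017)]{Havrlant2017}
Havrlant, L. and V. Kreinovich (2017). A simple probabilistic explanation of term frequency-inverse document frequency (tf-idf) heuristic (and variations motivated by this explanation). \emph{International Journal of General Systems} 46, 27--36.

\bibitem[Jaioun and Teerapabolarn(2014)]{Jaioun2014}
Jaioun, K. and K. Teerapabolarn (2014). An improved binomial approximation for the hypergeometric distribution. \emph{Applied Mathematical Sciences} 8.

\bibitem[Kwok(1990)]{Kwok1990}
Kwok, K. L. (1990). Experiments with a component theory of probabilistic information retrieval based on single terms as document components. \emph{ACM Transactions on Information Systems} 8, 363--386.

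\bibitem[Salton and Yang(1973)]{Salton1973}
Salton, G. and C. S. Yang (1973). On the specification of term values in automatic indexing. \emph{Journal of Documentation} 29, 351--372.

\bibitem[Sheridan et al.(2025)]{Sheridan2025}
Sheridan, P., Z. Ahmed, and A. A. Farooque (2025). A Fisher's exact test justification of the TF--IDF term-weighting scheme. arXiv:2507.15742.

\bibitem[Sheridan and Onsj\"o(2024)]{Sheridan2024}
Sheridan, P. and M. Onsj\"o (2024). The hypergeometric test performs comparably to TF-IDF on standard text analysis tasks. \emph{Multimedia Tools and Applications} 83. arXiv:2002.11844.

\bibitem[Uhlmann(1966)]{Uhlmann1966}
Uhlmann, W. (1966). Vergleich der hypergeometrischen mit der Binomial-Verteilung. \emph{Metrika} 10, 145--158.
\end{thebibliography}

\end{document}
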